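\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\mathrm d}

\title{A Direct Proof of the Diffusion Limit for Stochastic Gradient Descent in Single-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Rangriz's functional central limit theorem for online stochastic gradient descent (SGD) in high-dimensional single-index models of information exponent at least two. The existing proof goes through the general effective dynamics theorem of Ben Arous, Gheissari, and Jagannath. We observe instead that the correlation, divided by a predictable product, is exactly a martingale. The law of large numbers determines its variance, and a recursion for its characteristic function gives the Gaussian limit. No diffusion approximation theorem or martingale central limit theorem is invoked. The argument needs no second derivative of the activation and only four moments of the noise.
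\end{abstract}

\section{Introduction}

Limit theorems for stochastic gradient descent (SGD) go back to the origin of the algorithm \cite{RM}. In fixed dimension, the iterates follow an ordinary differential equation (ODE) as the step size vanishes, with Gaussian fluctuations around it, e.g., \cite{Norman, BMP}.

In high dimensions, one follows a few summary statistics of the iterates. Saad and Solla \cite{SS} derived closed ODEs for such statistics in teacher-student networks, and rigorous versions appear in, e.g., \cite{Goldt, Veiga}. Ben Arous, Gheissari, and Jagannath \cite{BGJ24} proved a general theorem, by a version of the martingale problem method, which yields both ODE limits and stochastic differential equation (SDE) limits. Gheissari and Jagannath \cite{GJ} apply this framework to a large class of Gaussian models and study its universality.

For single-index models with information exponent at least two \cite{BGJ21}, the ODE keeps the correlation with the hidden vector at zero after a random start. The motion takes place on the scale $N^{-1/2}$, where $N$ is the dimension. This regime was studied for phase retrieval in \cite{TV, AKLS}. Rangriz \cite[Theorem 3.5]{Ran} identified the limiting SDE for general activations, by checking the hypotheses of \cite[Theorem 2.3]{BGJ24} and computing the resulting coefficients.

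In this paper, we prove that functional central limit theorem (FCLT) directly from the update rule. The drift of the correlation $m$ is smooth and vanishes at $m=0$, so it equals $m$ times a smooth function. Each step therefore multiplies $m$ by a predictable factor and adds centered noise. Dividing by the product of these factors leaves a martingale, with no remainder. The factors and the noise variance depend only on the \emph{unscaled} statistics, so the law of large numbers, without any rate, suffices to identify them.

The ingredients have earlier sources. Tan and Vershynin \cite{TV} reduce SGD for phase retrieval to an exact two-dimensional Markov chain. For Oja's algorithm, Dey \cite{Dey} uses the Gaussian and chi-square decomposition that we use, together with a deterministic integrating factor and a nonlinear remainder. Our law of large numbers is the usual Doob--Gronwall argument. Normalizing by a product to obtain a martingale is familiar from urn models \cite{Gouet}, and characteristic function recursions are classical for chains with small steps \cite{Norman}. Our contribution is to combine these devices so that the general theorem of \cite{BGJ24} is not needed.

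\section{Setting and Assumptions}

Let $N\ge3$, let $x^*\in\R^N$ be a unit vector, and let $f:\R\to\R$ be the activation. The data are $Y_k=(y_k,a_k)$, where
\[
y_k=f(\langle a_k,x^*\rangle)+\epsilon_k .
\]
The features $a_k$ are i.i.d.\ $\mathcal N(0,I_N)$. The errors $\epsilon_k$ are i.i.d.\ copies of a centered variable $\epsilon$ with variance $C_\epsilon$ and $\E\epsilon^4<\infty$. The features, the errors, and the initial point $X_0$ are independent. With the loss $L_N(x,(y,a))=(y-f(\langle a,x\rangle))^2$, online SGD is
\[
X_{k+1}=X_k-\delta\,\nabla L_N(X_k,Y_{k+1}),\qquad \delta=\delta_N=c_\delta/N,
\]
for a fixed $c_\delta>0$. We write $\cF_k=\sigma(X_0,Y_1,\dots,Y_k)$.

The \emph{correlation} is $m(x)=\langle x,x^*\rangle$, and the \emph{radius} is $r(x)=\|x-m(x)x^*\|$, denoted $r_\perp$ in \cite{Ran}. The summary statistics and their rescaled version are
\[
\mathbf u_N=(m,r^2),\qquad \tilde{\mathbf u}_N=(\tilde m,r^2),\qquad \tilde m=\sqrt N\,m .
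\]
As in \cite{Ran}, the limiting radius is positive, so the limits live in $\cU=\R\times(0,\infty)$. We put $u_k=\mathbf u_N(X_k)$. The processes $\mathbf u_N(t)$ and $\tilde{\mathbf u}_N(t)$ are the linear interpolations in which step $k$ occurs at time $k\delta$.

Let $z_1,z_2$ be standard Gaussians, with $z_1,z_2,\epsilon$ independent. For $u=(m,r^2)$, define
\begin{equation}\label{g}
g=2f'(mz_1+rz_2)\big(f(mz_1+rz_2)-f(z_1)-\epsilon\big)
\end{equation}
and
\begin{equation}\label{coeff}
\cH(u)=\big(-\E[z_1g],\ \E[-2rz_2g+c_\delta g^2]\big),\qquad \Sigma(u)=c_\delta\operatorname{Var}(z_1g).
\end{equation}

\begin{definition}
Let $\alpha_k=\E[f(z_1)\mathrm{He}_k(z_1)]$, where $\mathrm{He}_k$ is the $k$th monic Hermite polynomial. The \emph{information exponent} of a nonconstant $f$ is the least $k\ge1$ with $\alpha_k\ne0$.
\end{definition}

The theorems of \cite{Ran} also assert the following property, which is the hypothesis of \cite[Theorem 2.3]{BGJ24}. Our convergence proofs do not use it, but we verify it separately. Let $\Phi=\E L_N$, $H=L_N-\Phi$, and $V=\E[\nabla H\otimes\nabla H]$.

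\begin{definition}\label{closable}
Statistics $w=(w_1,w_2)$ with Jacobian $J$ are \emph{asymptotically closable} over $\cU$ if there are locally Lipschitz $h$ and $S$ on $\cU$ such that, uniformly on $w^{-1}(K)$ for every compact $K\subset\cU$,
\begin{enumerate}
\item $\|\nabla^2w_i\|_{\rm op}=O(\delta^{-1/2})$ and $\|\nabla^3w_i\|_{\rm op}=O(1)$;
\item $\|\nabla\Phi\|=O(1)$ and $\E\|\nabla H\|^8=O(\delta^{-4})$;
\item $\E\langle\nabla H,\nabla w_i\rangle^4=O(\delta^{-2})$ and $\E\langle\nabla^2w_i,\nabla H\otimes\nabla H-V\rangle^2=o(\delta^{-3})$;
\item $-\langle\nabla\Phi,\nabla w_i\rangle+\frac\delta2\langle V,\nabla^2w_i\rangle=h_i(w)+o(1)$ and $\delta JVJ^T=S(w)+o(1)$.
\end{enumerate}
\end{definition}

\section{Main Results}

Four Gaussian functionals describe the limits. For $r>0$, let $D_r=f(rz_2)-f(z_1)$ and
\begin{equation}\label{functionals}
\begin{aligned}
\gamma(r)&=r^{-1}\E[z_2f'(rz_2)D_r], &\qquad \mathsf n(r)&=\E[f'(rz_2)^2(D_r^2+C_\epsilon)],\\
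\theta(r)&=r^{-1}\E[z_1^2z_2f'(rz_2)D_r], &\qquad \mathsf v(r)&=\E[z_1^2f'(rz_2)^2(D_r^2+C_\epsilon)].
\end{aligned}
\end{equation}

\begin{assumption}
We use two conditions on the activation.
\begin{enumerate}
\item[(A1)] $f$ is locally Lipschitz and $f'$ has at most polynomial growth. We set $f'=0$ where the derivative does not exist.
\item[(A2)] $f$ is nonconstant and $\E[z_1f(z_1)]=0$, i.e., its information exponent is at least two.
\end{enumerate}
\end{assumption}

\subsection{Ballistic scaling regime}

The first two statements recover the limits in \cite[Theorem 3.2 and Corollary 3.3]{Ran}.

\begin{theorem}\label{ode}
Assume (A1). From each point of $\cU$, the ODE
\begin{equation}\label{planar}
\frac{\dd\bar u}{\dd t}=\cH(\bar u)
\end{equation}
has a unique maximal solution in $\cU$, which is global unless it becomes unbounded in finite time. Suppose that the law of $u_0$ converges weakly to a probability measure $\nu$ on $\cU$, and that the solution exists on $[0,T]$ for $\nu$-almost every initial point. Then $\mathbf u_N(\cdot)$ converges in law in $C([0,T];\R^2)$ to the solution with $\bar u(0)\sim\nu$.
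\end{theorem}

\begin{corollary}\label{cor1}
Assume (A1) and (A2), and let $X_0\sim\mathcal N(0,\frac{\sigma^2}NI_N)$ with $\sigma>0$. Let $r(t)$ solve
\begin{equation}\label{radial}
\frac{\dd r^2}{\dd t}=-4r^2\gamma(r)+4c_\delta\,\mathsf n(r),\qquad r(0)=\sigma,
\end{equation}
and let $\tau\in(0,\infty]$ be its blow-up time. For every $T<\tau$, $\mathbf u_N(t)\to(0,r(t)^2)$ uniformly on $[0,T]$, in probability.
\end{corollary}

\subsection{Diffusive scaling regime}

The main result is the FCLT of \cite[Theorem 3.5]{Ran}.

\begin{theorem}\label{sde}
In the setting of Corollary \ref{cor1}, for every $T<\tau$, the process $\tilde{\mathbf u}_N(\cdot)$ converges in law in $C([0,T];\R^2)$ to $(\tilde m,r^2)$, where $r$ solves \eqref{radial} and
\begin{equation}\label{limit}
\dd\tilde m=-2\theta(r)\,\tilde m\,\dd t+2\sqrt{c_\delta\,\mathsf v(r)}\,\dd B_t .
\end{equation}
Here $B$ is a standard Brownian motion independent of $\tilde m(0)\sim\mathcal N(0,\sigma^2)$.
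\end{theorem}

\begin{corollary}\label{cor2}
If $\sigma=r^*$ is a fixed point of \eqref{radial}, then $\tilde m$ is an Ornstein--Uhlenbeck process. If, in addition, the information exponent is at least three, then it is mean-reverting:
\[
\theta(r^*)=\gamma(r^*)=c_\delta\,\mathsf n(r^*)/r^{*2}>0 .
\]
\end{corollary}

\begin{remark}\label{match}
The coefficients agree with those of \cite{Ran}. Suppose that $f'$ is locally absolutely continuous and that $f''$ has polynomial growth. Let $\mathsf a,\mathsf b,\mathsf s,\mathsf t,\mathsf q$ be the expectations of $f'^2$, $ff''$, $f''$, $f'^2f$, $f'^2f^2$, respectively, evaluated at $rz_2$. Gaussian integration by parts gives $\E[z_2F(rz_2)]=r\E F'(rz_2)$ and $\E[z_1^2F(z_1)]=\E[(F+F'')(z_1)]$. Since $\E[z_1^2f(z_1)]=\alpha_0+\alpha_2$, we obtain $\alpha_2=\E f''(z_1)$ and
\begin{align*}
\gamma&=\mathsf a+\mathsf b-\alpha_0\mathsf s, &
\mathsf n&=\E[f'(rz_2)^2(f(rz_2)-\alpha_0)^2]+\mathsf a\,\big(C_\epsilon+\operatorname{Var}f(z_1)\big),\\
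\theta&=\gamma-\alpha_2\mathsf s, &
\mathsf v&=\mathsf q-2(\alpha_0+\alpha_2)\mathsf t+\mathsf a\eta,
\end{align*}
where $\eta=\E[(f^2+2f'^2+2ff'')(z_1)]+C_\epsilon$.
\end{remark}

\begin{proposition}\label{prop}
Assume (A1) and $\E\epsilon^8<\infty$. Then $\mathbf u_N$ is asymptotically closable over $\cU$, with $h=\cH$ and $S=0$. Under (A2), so is $\tilde{\mathbf u}_N$, with $h$ given by the drifts in \eqref{limit} and \eqref{radial}, and $S=\operatorname{diag}(4c_\delta\mathsf v,0)$.
\end{proposition}

\begin{remark}
Two qualifications in Proposition \ref{prop} are absent from the closability claim in \cite{Ran}, and neither can be dropped. First, if $\E\epsilon^8=\infty$ and $f$ is nonconstant, then $\E\|\nabla H\|^8=\infty$, since $\nabla H$ is affine in $\epsilon$ with slope $-2f'(\langle a,x\rangle)a$. Second, the drift need not be Lipschitz up to $r=0$. For $f(x)=x|x|/2-\sqrt{2/\pi}\,x$, one has $\cH_2(0,r^2)=C(1-2r)+O(r^2)$ with $C>0$, which is not Lipschitz in $r^2$. Theorems \ref{ode} and \ref{sde} do not need the eighth moment.
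\end{remark}

\subsection{Example: Phase Retrieval}

For $f(x)=x^2$, the formulas \eqref{functionals} give $\gamma=6r^2-2$, $\theta=6r^2-6$, and
\[
\mathsf n=4r^2(15r^4-6r^2+3+C_\epsilon),\qquad \mathsf v=4r^2(15r^4-18r^2+15+C_\epsilon),
\]
as in \cite{Ran}. The right side of \eqref{radial} is a cubic in $r^2$ with positive leading coefficient, so $\tau<\infty$ for large $\sigma$. Thus the restriction $T<\tau$, implicit in \cite{Ran}, is needed for the limit to be defined.

Theorem \ref{sde} also covers $f(x)=|x|$, for which
\[
\gamma=1-\frac2{\pi r},\qquad \theta=1-\frac4{\pi r},\qquad \mathsf n=r^2-\frac{4r}\pi+1+C_\epsilon,\qquad \mathsf v=r^2-\frac{8r}\pi+3+C_\epsilon .
\]
Here $f''=0$ almost everywhere, and inserting this into Remark \ref{match} would wrongly give $\gamma=\theta=1$. The almost-everywhere differentiability assumed in \cite{Ran} must therefore be read as including the absolute continuity of $f$ and $f'$, which its integrations by parts use. So read, it implies (A1).

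\section{Discussion}

The route through \cite{BGJ24} requires estimates on the $N\times N$ gradient covariance, for both families of statistics, and then a martingale problem for the limit. The proof below uses neither. Rotational invariance removes the dimension exactly, and differentiating the Gaussian density replaces all expansions of $f$. The main saving is the identity \eqref{exact}. Since it has no error term, it can be multiplied by $\sqrt N$ with no a priori bound on $\tilde m$ and no rate in the law of large numbers.

The argument concerns fixed time horizons, that is, $O(N)$ steps. It does not address the longer times needed for recovery \cite{BGJ21}. It also relies on Gaussian features. Some such assumption is necessary, since diffusive limits are not universal \cite{GJ}.

\section{Proofs}

Constants $C$ and the bounds in $O(\cdot)$ are deterministic and independent of $N$ and $k$. Besides basic facts on weak convergence and the inequalities of Doob and Gronwall, we use two textbook results.
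\begin{itemize}
\item \emph{Burkholder's inequality} \cite[Theorem 2.10]{HH}: martingale differences $W_j$ satisfy $\E(\sum W_j)^4\le C\,\E(\sum W_j^2)^2$, with $C$ universal.
\item \emph{Kolmogorov's criterion} \cite[Theorem 12.3]{Bil}: continuous processes $M^N$ are tight in $C[0,T]$ if the $M^N(0)$ are tight and $\E|M^N(t)-M^N(s)|^4\le C|t-s|^2$ for all $s,t,N$.
\end{itemize}

\subsection{Proofs of Theorem \ref{ode} and Corollary \ref{cor1}}

Let $\xi=(z_1,z_2,\epsilon,\chi)$, where $\chi$ is an independent chi-square variable with $N-2$ degrees of freedom. With $g$ as in \eqref{g}, put
\[
G(u,\xi)=\big(-z_1g,\ -2rz_2g+\delta(z_2^2+\chi)g^2\big).
\]

\begin{lemma}\label{chain}
There are adapted copies $\xi_k$ of $\xi$, with $\xi_{k+1}$ independent of $\cF_k$, such that
\begin{equation}\label{rec}
u_{k+1}=u_k+\delta\,G(u_k,\xi_{k+1}).
\end{equation}
Uniformly on compact subsets of $\cU$,
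\begin{equation}\label{moments}
\E G_1=\cH_1,\qquad \E G_2=\cH_2+O(\delta),\qquad \E G_1^4+\E G_2^2=O(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $X_k=mx^*+re$, where $e\perp x^*$ is an $\cF_k$-measurable unit vector. Decompose $a_{k+1}=z_1x^*+z_2e+a'$ orthogonally. Given $\cF_k$, the vector $\xi_{k+1}=(z_1,z_2,\epsilon_{k+1},\|a'\|^2)$ has the law of $\xi$, by rotational invariance. The gradient of the loss is $g\,a_{k+1}$, so
\[
X_{k+1}=(m-\delta z_1g)\,x^*+(r-\delta z_2g)\,e-\delta g\,a' .
\]
This gives \eqref{rec}. On compact sets, (A1) gives $|g|\le C(1+|z_1|+|z_2|)^C(1+|\epsilon|)$. Moreover, $\chi$ is independent of $g$, with $\E[\delta\chi]=c_\delta-2\delta$ and $\E(\delta\chi)^2\le c_\delta^2$. These facts give \eqref{moments}.
\end{proof}

\begin{lemma}\label{smooth}
The functions $\cH$ and $\Sigma$ are $C^\infty$ on $\cU$. Under (A2),
\begin{equation}\label{equator}
\cH_1(0,r^2)=0,\qquad \partial_m\cH_1(0,r^2)=-2\theta(r),\qquad \Sigma(0,r^2)=4c_\delta\mathsf v(r).
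\end{equation}
\end{lemma}

\begin{proof}
For Borel $\psi$ of polynomial growth,
\[
\E\,\psi(z_1,mz_1+rz_2)=\iint\psi(z,y)\,\frac1{2\pi r}\exp\Big(-\frac{z^2}2-\frac{(y-mz)^2}{2r^2}\Big)\dd z\,\dd y .
\]
On compact subsets of $\cU$, each derivative of the density in $(m,r^2)$ is bounded by $Ce^{-(z^2+y^2)/C}$. Hence the expectation is smooth. After averaging over $\epsilon$, this applies to $\E[z_1g]$, $\E[(mz_1+rz_2)g]$, $\E[g^2]$, and $\E[z_1^2g^2]$, so $\cH$ and $\Sigma$ are smooth.

At $m=0$, independence and (A2) give $\cH_1=2\,\E[z_1f(z_1)]\,\E f'(rz_2)=0$. Consequently $\Sigma=c_\delta\E[z_1^2g^2]=4c_\delta\mathsf v(r)$. Differentiating the density in $m$ multiplies the integrand by $z_1z_2/r$, which gives the middle identity.
\end{proof}

We localize once, for both theorems. Fix a solution $\bar u:[0,T]\to\cU$ of \eqref{planar}, and let $n=\lceil T/\delta\rceil$. Choose $\zeta\in C_c^\infty(\cU)$ equal to one on a neighborhood of $\bar u([0,T])$. The \emph{truncated chain} starts at $u_0$ and follows \eqref{rec} with $G$ replaced by $\zeta G$, extended by zero. This replaces $\cH$ and $\Sigma$ by $\zeta\cH$ and $\zeta^2\Sigma$.

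In Lemma \ref{lln} and in the proof of Theorem \ref{sde}, the symbols $u_k,G,\cH,\Sigma$ denote the truncated objects. Thus $\cH$ and $\Sigma$ are smooth with compact support, and \eqref{moments} holds uniformly on $\R^2$. We continue $\bar u$ past $T$ along the truncated ODE.

\begin{lemma}\label{lln}
If $u_0\to\bar u(0)$ in probability, then $\max_{k\le n}|u_k-\bar u(k\delta)|\to0$ in probability. With probability tending to one, the truncated and original chains agree up to step $n$.
\end{lemma}

\begin{proof}
Let $\Delta_{k+1}=G(u_k,\xi_{k+1})-\E[G(u_k,\xi_{k+1})\mid\cF_k]$ and $R=\max_{k\le n}|\delta\sum_{j=1}^k\Delta_j|$. By Doob's inequality and \eqref{moments}, $\E R^2\le Cn\delta^2\to0$. We have
\begin{align*}
u_{k+1}-u_k&=\delta\cH(u_k)+\delta\Delta_{k+1}+O(\delta^2),\\
\bar u((k+1)\delta)-\bar u(k\delta)&=\delta\cH(\bar u(k\delta))+O(\delta^2).
\end{align*}
Since $\cH$ is Lipschitz, the errors $d_k=|u_k-\bar u(k\delta)|$ satisfy $d_k\le d_0+R+C\delta+C\delta\sum_{j<k}d_j$ for $k\le n$. Gronwall's inequality gives $\max_{k\le n}d_k\le C(d_0+R+\delta)\to0$ in probability. In particular, with probability tending to one, $\zeta(u_k)=1$ for all $k<n$. On that event the two chains agree, by induction.
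\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ode}}]
Lemma \ref{smooth} gives local existence and uniqueness. Completing the square gives $c_\delta g^2-2rz_2g\ge-r^2z_2^2/c_\delta$, so $\cH_2\ge-r^2/c_\delta$. Therefore $r(t)^2\ge r(0)^2e^{-t/c_\delta}$, and a solution can cease to exist only by becoming unbounded.

If $\nu$ is a point mass, convergence follows from Lemma \ref{lln}. In general, by \eqref{rec}, the law of the chain depends on $X_0$ only through $u_0$. By Skorokhod's representation, we may take the initial points to converge almost surely and to be independent of the $\xi_k$. Condition on these points, apply Lemma \ref{lln}, and use bounded convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
Here $u_0\to(0,\sigma^2)$ in probability. By \eqref{equator}, $\cH_1(0,r^2)=0$. By \eqref{coeff} and \eqref{functionals}, $\cH_2(0,r^2)$ is the right side of \eqref{radial}. So $\bar u(t)=(0,r(t)^2)$ solves \eqref{planar}, and Theorem \ref{ode} applies.
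\end{proof}

\subsection{Proofs of Theorem \ref{sde} and Corollary \ref{cor2}}

\begin{proof}[\textbf{Proof of Theorem \ref{sde}}]
By Lemma \ref{lln}, we may work with the chain truncated around $\bar u(t)=(0,r(t)^2)$. Its second coordinate has a deterministic limit. It therefore suffices to treat $\tilde m_k=\sqrt N\,m_k$, where $m_k$ is its first coordinate.

\medskip
\emph{Step 1: an exact martingale.} Since $\cH_1$ vanishes on $\{m=0\}$,
\[
\cH_1(m,\rho)=-2m\,\Theta(m,\rho),\qquad\text{where}\qquad \Theta(m,\rho)=-\frac12\int_0^1(\partial_m\cH_1)(sm,\rho)\,\dd s .
\]
The function $\Theta$ is bounded and Lipschitz. By \eqref{equator}, $\Theta(\bar u(t))=\theta(r(t))$ on $[0,T]$. As $\E G_1=\cH_1$, the first coordinate of \eqref{rec} reads
\begin{equation}\label{exact}
m_{k+1}=\big(1-2\delta\Theta(u_k)\big)m_k+\delta\Delta^{(1)}_{k+1},
\end{equation}
where $\Delta^{(1)}$ is the first coordinate of $\Delta$. For large $N$, define
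\[
P_k=\prod_{j<k}\big(1-2\delta\Theta(u_j)\big),\qquad M_k=\frac{\tilde m_k}{P_k},\qquad p(t)=\exp\Big(-2\int_0^t\theta(r(s))\,\dd s\Big).
\]
For $k\le n$, we have $\log P_k=-2\delta\sum_{j<k}\Theta(u_j)+O(\delta)$. Hence $C^{-1}\le P_k\le C$, and Lemma \ref{lln} gives
\begin{equation}\label{P}
\sup\big\{|P_k-p(t)|:\ k\le n,\ t\in[0,T],\ |k\delta-t|\le\delta\big\}\to0\quad\text{in probability}.
\end{equation}
Multiply \eqref{exact} by $\sqrt N/P_{k+1}$. Since $\sqrt N\,\delta=\sqrt{c_\delta\delta}$, we obtain
\[
M_{k+1}-M_k=\sqrt\delta\,W_{k+1},\qquad W_{k+1}=\sqrt{c_\delta}\,\Delta^{(1)}_{k+1}/P_{k+1}.
\]
Because $P_{k+1}$ is $\cF_k$-measurable,
\[
\E[W_{k+1}\mid\cF_k]=0,\qquad \E[W_{k+1}^2\mid\cF_k]=\frac{\Sigma(u_k)}{P_{k+1}^2},\qquad \E[W_{k+1}^4\mid\cF_k]\le C .
\]
Put $\omega(t)=4c_\delta\mathsf v(r(t))/p(t)^2$. By Lemma \ref{lln}, \eqref{equator}, \eqref{P}, and bounded convergence,
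\begin{equation}\label{variance}
\max_{k<n}\,\E\,\big|\E[W_{k+1}^2\mid\cF_k]-\omega(k\delta)\big|\to0 .
\end{equation}

\medskip
\emph{Step 2: its limit.} Let $M^N(t)$ be the linear interpolation of $(M_k)$. Note that $M_0\sim\mathcal N(0,\sigma^2)$ for every $N$. We show that $M^N$ converges in law to
\[
M(t)=\tilde m(0)+\int_0^t\sqrt{\omega(s)}\,\dd B_s .
\]
The inequalities of Burkholder and Cauchy--Schwarz give $\E(M_l-M_k)^4\le C\delta^2(l-k)^2$. Thus $\E|M^N(t)-M^N(s)|^4\le C|t-s|^2$, and $(M^N)$ is tight.

Fix times $t_1,\dots,t_q\in[0,T]$ and reals $b_1,\dots,b_q$. Set $b=\sum_lb_l$, $\lambda(t)=\sum_lb_l\mathbf 1_{\{t<t_l\}}$, and
\[
S_k=bM_0+\sqrt\delta\sum_{j<k}\lambda(j\delta)W_{j+1}.
\]
Then $S_n=\sum_lb_lM_{\lceil t_l/\delta\rceil}$, which differs from $\sum_lb_lM^N(t_l)$ by $O(\sqrt\delta)$ in $L^2$. The bound $|e^{ix}-1-ix+x^2/2|\le|x|^3$ gives
\[
\E\big[e^{i(S_{k+1}-S_k)}\mid\cF_k\big]=1-\tfrac\delta2\lambda(k\delta)^2\,\E[W_{k+1}^2\mid\cF_k]+O(\delta^{3/2}).
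\]
Multiply by $e^{iS_k}$, take expectations, and use \eqref{variance}. Uniformly in $k<n$,
\[
\E e^{iS_{k+1}}=e^{-\delta\lambda(k\delta)^2\omega(k\delta)/2}\,\E e^{iS_k}+o(\delta).
\]
The factors are at most one, so the $n$ errors add up to $o(1)$. Therefore
\[
\E e^{iS_n}\to\exp\Big(-\frac{b^2\sigma^2}2-\frac12\int_0^T\lambda(t)^2\omega(t)\,\dd t\Big)=\E\,e^{i\sum_lb_lM(t_l)} .
\]
So the finite-dimensional distributions converge, and with tightness this proves the claim.

\medskip
\emph{Step 3: multiplying back.} We have $\tilde m_k=P_kM_k$, and $\max_{k\le n}|M_k|$ is bounded in $L^2$ by Doob's inequality. By \eqref{P}, the interpolation of $(\tilde m_k)$ differs from $pM^N$ by a term that tends to zero uniformly, in probability. Hence it converges in law to $pM$. By the product rule, a process $\tilde m$ solves \eqref{limit} if and only if $\dd(\tilde m/p)=\sqrt\omega\,\dd B$. Thus $pM$ is the unique solution of \eqref{limit}.
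\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor2}}]
The radius is constant, so \eqref{limit} has constant coefficients, and \eqref{radial} gives $\gamma(r^*)=c_\delta\mathsf n(r^*)/r^{*2}$. If $\alpha_2=0$, then $\E[z_1^2f(z_1)]=\E f(z_1)$, so $\theta=\gamma$ by \eqref{functionals}. Finally, $\mathsf n(r)\ge\E[f'(rz_2)^2]\operatorname{Var}f(z_1)>0$, because $f$ is locally Lipschitz and nonconstant.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
There is no truncation here. Let $w=(\kappa m,r^2)$ with $\kappa=1$ or $\kappa=\sqrt N$. If $w(x)\in K$, then $u=(m,r^2)$ lies in a compact subset of $\cU$ independent of $N$. Use the decomposition in the proof of Lemma \ref{chain}, and let $\Pi$ be the projection onto $(x^*)^\perp$. Then
\[
\nabla w_1=\kappa x^*,\qquad\nabla w_2=2re,\qquad\nabla^2w_1=0,\qquad\nabla^2w_2=2\Pi,
\]
which gives item 1 of Definition \ref{closable}.

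By (A1) and dominated convergence, $\nabla\Phi=\E[ga]$ and $\nabla H=ga-\E[ga]$. Bessel's inequality gives $\|\nabla\Phi\|^2\le\E g^2=O(1)$. The bound on $g$ in the proof of Lemma \ref{chain}, with $\|a\|^2=z_1^2+z_2^2+\chi$, gives $\E\|ga\|^8=O(N^4)$. This proves item 2.

The vector $J\nabla H$ is the centered version of $(\kappa z_1g,2rz_2g)$, so its fourth moment is $O(N^2)$. The second expectation in item 3 is at most $4\E\|\nabla H\|^4=O(N^2)$. This proves item 3.

In item 4, the two drifts are $\kappa\cH_1(u)$ and $\E G_2-\delta\|\Pi\nabla\Phi\|^2=\cH_2(u)+O(\delta)$. The expression for $J\nabla H$ gives
\[
\delta JVJ^T=\operatorname{diag}\big(\kappa^2\Sigma(u)/N,\,0\big)+O(N^{-1/2}).
\]
For $\kappa=1$, this is the claim. For $\kappa=\sqrt N$, substitute $m=\tilde m/\sqrt N$. By Lemma \ref{smooth}, the drifts converge uniformly to $-2\theta(r)\tilde m$ and $\cH_2(0,r^2)$, and $\Sigma(u)$ converges uniformly to $4c_\delta\mathsf v(r)$. All three limits are smooth on $\cU$.
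\end{proof}

\begin{thebibliography}{99}

\bibitem{AKLS} L. Arnaboldi, F. Krzakala, B. Loureiro, and L. Stephan. Escaping mediocrity: how two-layer networks learn hard generalized linear models with SGD. arXiv:2305.18502, 2023.

\bibitem{BGJ21} G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{Journal of Machine Learning Research}, 22(106):1--51, 2021.

\bibitem{BGJ24} G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. \emph{Communications on Pure and Applied Mathematics}, 77(3):2030--2080, 2024.

\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{Bil} P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, first edition, 1968.

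\bibitem{Dey} A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.

\bibitem{GJ} R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634, 2025.

\bibitem{Goldt} S. Goldt, M. Advani, A. Saxe, F. Krzakala, and L. Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. In \emph{Advances in Neural Information Processing Systems}, volume 32, 2019.

\bibitem{Gouet} R. Gouet. Martingale functional central limit theorems for a generalized P\'olya urn. \emph{Annals of Probability}, 21(3):1624--1639, 1993.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Norman} M. F. Norman. \emph{Markov Processes and Learning Models}. Academic Press, 1972.

\bibitem{Ran} P. Rangriz. Limit theorems for stochastic gradient descent in high-dimensional single-layer networks. arXiv:2511.02258, 2025.

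\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem{SS} D. Saad and S. A. Solla. Exact solution for on-line learning in multilayer neural networks. \emph{Physical Review Letters}, 74(21):4337--4340, 1995.

\bibitem{TV} Y. S. Tan and R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. arXiv:1910.12837, 2019.

\bibitem{Veiga} R. Veiga, L. Stephan, B. Loureiro, F. Krzakala, and L. Zdeborov\'a. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. In \emph{Advances in Neural Information Processing Systems}, volume 35, pages 23244--23255, 2022.

\end{thebibliography}
\end{document}
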